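# Dykstra's algorithm for closed convex sets without a cycle in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dykstra's algorithm finds the nearest point in the intersection of $N$ closed convex sets in Hilbert space. For sets that need not intersect, Bauschke, Borwein, and Lewis conjectured that it converges to the nearest cycle of projections if there is a cycle, and tends to infinity in norm if there is none. We prove this conjecture. The main result is a comparison valid for all nonempty closed convex sets: after any number of complete sweeps, Dykstra's algorithm and the method of cyclic projections are equally far from their common starting point, up to the factor $64(N+5)$. This remains true when Dykstra's corrections are damped by arbitrary factors in $[0,1]$. For two sets, divergence follows from the convergence of the differences of consecutive iterates. For three or more sets, we show that these differences always converge in Euclidean space, but can be unbounded in every infinite-dimensional Hilbert space.

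## 1. The problem

### 1.1. Introduction and formulation

Projection algorithms are often run without knowing whether the constraints can be satisfied; see [11] for a survey. For the method of cyclic projections, the outcome is decided by the existence of cycles.

Let $C_1,\dots,C_N$, where $N\ge2$, be nonempty closed convex subsets of a real Hilbert space $H$. Write $P_i$ for the projection onto $C_i$, and put $Q:=P_N\cdots P_1$. A *cycle* is a tuple $(f_1,\dots,f_N)$ with $f_1=P_1f_N$ and $f_i=P_if_{i-1}$ for $i\ge2$. The $i$th members of all cycles form a closed convex set $F_i$. If the sets intersect, then each $F_i$ is their intersection.

**Fact 1.1.1.** ([5, Theorem 5.2.1], based on Bruck and Reich [10]) Let $x\in H$. If there is no cycle, then $\|Q^nx\|\to+\infty$. Otherwise, $(Q^nx)$ converges weakly to a point of $F_N$.

Dykstra's algorithm adds a correction before each projection. It will be useful to place both methods in one family.

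**Setting.** Given $x^0\in H$ and *damping factors* $\theta_i^n\in[0,1]$, put $x_N^0:=x^0$ and $e_i^0:=0$. With the convention $x_0^n:=x_N^{n-1}$, define for $n\ge1$ and $1\le i\le N$

$$\boxed{x_i^n:=P_i(x_{i-1}^n+\theta_i^ne_i^{n-1}),\qquad e_i^n:=x_{i-1}^n+\theta_i^ne_i^{n-1}-x_i^n.}$$

We call $(x_i^n)$ a *damped orbit*, and the vectors $u_i^n:=x_{i-1}^n-x_i^n$ its *differences*. The choice $\theta_i^n\equiv0$ gives cyclic projections, with $x_N^n=Q^nx^0$. The choice $\theta_i^n\equiv1$ gives the *Dykstra orbit*.

Bauschke, Borwein, and Lewis ended their study of cyclic projections with the following question.

**Conjecture 1.1.2.** ([5, Conjecture 5.8.1]) Let $(x_i^n)$ be a Dykstra orbit. If there is no cycle, then $\|x_i^n\|\to+\infty$ for each $i$. Otherwise, $x_i^n\to P_{F_i}x^0$ in norm for each $i$.

The conjecture is known for intersecting sets (Boyle and Dykstra [7]), for affine subspaces [5, Fact 5.8.2], and for two sets. In the last case more is true; see also the earlier work of Iusem and De Pierro [13].

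**Fact 1.1.3.** (Bauschke and Borwein [4, Theorem 3.8]) If $N=2$, then Conjecture 1.1.2 holds, and the differences of every Dykstra orbit converge in norm.

Two other conjectures of [5] were settled by Bauschke [3] and by Alwadani, Bauschke, Revalski, and Wang [1]. The second of these papers constructs a *gap vector*, which exists even when cycles do not. If the differences of an orbit converge to the gap vector, then every weak cluster point of $(x_1^n,\dots,x_N^n)$ is a cycle. This explains divergence for two sets and suggests a proof in general. We shall see that no such proof is possible for $N\ge3$, because the differences can be unbounded. Moreover, cycles then have no variational characterization [2].

**Overview.** Section 2 collects inequalities shared by all damped orbits. Section 3 contains the main results.

- A damped orbit never comes back close to its starting point: $\|x_N^m-x^0\|\le(16N+76)\|x_N^n-x^0\|$ whenever $m\le n$ (Theorem 3.1.1). The order $N$ of the constant is optimal.
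- Every damped orbit satisfies, for all $n$,
$$\frac{\|Q^nx^0-x^0\|}{64(N+5)}\le\|x_N^n-x^0\|\le64(N+5)\,\|Q^nx^0-x^0\|$$
(Theorem 3.2.1).
- Conjecture 1.1.2 is true, and divergence occurs at the same order of speed as for cyclic projections (Theorem 3.3.1). The divergence half is the substantial one. The convergence half is an adaptation of Boyle and Dykstra's argument, included for completeness.
- For $N\ge3$, the differences of all Dykstra orbits converge if and only if $H$ is finite-dimensional (Theorems 3.4.1 and 3.5.1).

### 1.2. Notation

We use the Hilbert space $\mathbf H:=H^N$, the set $\mathbf C:=C_1\times\cdots\times C_N$, and the diagonal $\boldsymbol\Delta:=\{x\mathbf 1:x\in H\}$, where $x\mathbf 1:=(x,\dots,x)$. For a damped orbit, $\mathbf x^n,\mathbf e^n,\mathbf u^n$ denote the tuples with components $x_i^n,e_i^n,u_i^n$. By the characterization of projections,

$$\langle\mathbf e^n,\mathbf c-\mathbf x^n\rangle\le0\qquad(\mathbf c\in\mathbf C,\ n\ge1).\tag{1}$$

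The positive and negative parts of a real number $t$ are $t^+$ and $t^-$.

## 2. A toolbox

### 2.1. The cyclic difference operator

For $\mathbf a\in\mathbf H$, set

$$\mathbf{Da}:=(a_N-a_1,\ a_1-a_2,\ \dots,\ a_{N-1}-a_N),\qquad|\mathbf a|^2:=\sum_{i=2}^N\|a_{i-1}-a_i\|^2.$$

Then $\mathbf{Da}\perp\boldsymbol\Delta$. Along a damped orbit,

$$\mathbf u^k=\mathbf{Dx}^k+(x_N^{k-1}-x_N^k,0,\dots,0).\tag{2}$$

**Proposition 2.1.1.** For $\mathbf a,\mathbf b\in\mathbf H$:

(i) $-\langle\mathbf{Da},\mathbf a\rangle=\frac12\|\mathbf{Da}\|^2\le\frac N2|\mathbf a|^2$.

(ii) $\langle\mathbf{Da},\mathbf b\rangle\le(N-1)|\mathbf a||\mathbf b|$.

*Proof.* (i): Expand, and use $\|a_N-a_1\|^2\le(N-1)|\mathbf a|^2$.

(ii): We have $\langle\mathbf{Da},\mathbf b\rangle=\sum_{i\ge2}\langle a_{i-1}-a_i,b_i-b_1\rangle$. Now use $\|b_i-b_1\|\le\sqrt{N-1}\,|\mathbf b|$ and $\sum_{i\ge2}\|a_{i-1}-a_i\|\le\sqrt{N-1}\,|\mathbf a|$. ∎

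### 2.2. Inequalities along an orbit

Fix a damped orbit for the rest of this section. For $\mathbf c\in\mathbf C$, put

$$\beta_0(\mathbf c):=0,\qquad\beta_k(\mathbf c):=\langle\mathbf e^k,\mathbf x^k-\mathbf c\rangle\ge0\quad(k\ge1).$$

Note that $\beta_m(\mathbf x^m)=0$. For Dykstra orbits, the next proposition is a form of the energy estimate of [7], which expresses descent for the dual problem [12].

**Proposition 2.2.1.** Let $\mathbf a\in\mathbf H$, $\mathbf c\in\mathbf C$, $k\ge1$, and $0\le m\le n$. Then

$$2\langle\mathbf u^k-\mathbf{Da},\mathbf x^k-\mathbf a\rangle=\|x_N^{k-1}-a_N\|^2-\|x_N^k-a_N\|^2-\|\mathbf u^k-\mathbf{Da}\|^2\tag{3}$$

and

$$\sum_{k=m+1}^n\langle\mathbf u^k,\mathbf x^k-\mathbf c\rangle\ge\beta_n(\mathbf c)-\beta_m(\mathbf c).\tag{4}$$

Consequently,

$$\begin{aligned}&\|x_N^n-c_N\|^2+2\beta_n(\mathbf c)+\sum_{k=m+1}^n\|\mathbf u^k-\mathbf{Dc}\|^2\\&\qquad\le\|x_N^m-c_N\|^2+2\beta_m(\mathbf c)+2\sum_{k=m+1}^n\langle\mathbf{Dc},\mathbf x^k-\mathbf c\rangle.\end{aligned}\tag{5}$$

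*Proof.* Put $t_0:=x_N^{k-1}-a_N$ and $t_i:=x_i^k-a_i$. The $i$th component of $\mathbf u^k-\mathbf{Da}$ is $t_{i-1}-t_i$. Summing

$$2\langle t_{i-1}-t_i,t_i\rangle=\|t_{i-1}\|^2-\|t_i\|^2-\|t_{i-1}-t_i\|^2$$

over $i$ gives (3).

Next, write $\beta_{k,i}:=\langle e_i^k,x_i^k-c_i\rangle\ge0$ and $\beta_{0,i}:=0$. By (1), $\langle e_i^{k-1},x_i^k-c_i\rangle\le\beta_{k-1,i}$. Since $u_i^k=e_i^k-\theta_i^ke_i^{k-1}$, we get

$$\langle u_i^k,x_i^k-c_i\rangle\ge\beta_{k,i}-\theta_i^k\beta_{k-1,i}\ge\beta_{k,i}-\beta_{k-1,i}.$$

Summation gives (4), and (5) follows from (3) and (4). ∎

### 2.3. Averages of an orbit

Averaging iterates to obtain an approximate solution of a variational inequality is a classical device; see Bruck [9]. Here we need to control the error by the position of the last iterate.

**Proposition 2.3.1.** Suppose $x^0=0$ and fix $n\ge1$. Put $s:=x_N^n$ and

$$\bar{\mathbf x}:=\frac1n\sum_{k=1}^n\mathbf x^k,\qquad\Gamma:=\sum_{k=1}^n\langle\mathbf u^k,\mathbf x^k-\bar{\mathbf x}\rangle,\qquad V:=\sum_{k=1}^n\|\mathbf u^k-\mathbf D\bar{\mathbf x}\|^2.$$

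Then:

(i) $\Gamma\ge0$ and $2\Gamma+V=2\langle s,\bar x_N\rangle-\|s\|^2$.

(ii) $\|s\|^2/n\le V\le\|\bar x_N\|^2$.

(iii) For every $\mathbf c\in\mathbf C$,

$$n\langle\mathbf D\bar{\mathbf x},\mathbf c-\bar{\mathbf x}\rangle\le\Gamma+\langle s,c_1-\bar x_1\rangle.\tag{6}$$

*Proof.* (i): Since $\bar{\mathbf x}\in\mathbf C$, inequality (4) gives $\Gamma\ge0$. For the identity, sum (3) with $\mathbf a=\bar{\mathbf x}$.

(ii): By (2),

$$\sum_{k=1}^n\mathbf u^k=n\mathbf D\bar{\mathbf x}-(s,0,\dots,0).$$

This gives the lower bound by the Cauchy–Schwarz inequality. The upper bound follows from (i).

(iii): By (4), $\langle\sum_{k=1}^n\mathbf u^k,\mathbf c-\bar{\mathbf x}\rangle\le\Gamma$. Insert the preceding formula. ∎

### 2.4. The gap vector

**Fact 2.4.1.**

(i) ([1, (41), (42), and Theorem 3.2]) There is $\mathbf z\in\overline{\mathbf C+\boldsymbol\Delta}$ such that $\mathbf y:=\mathbf{Dz}$ satisfies $\langle\mathbf y,\mathbf c-\mathbf z\rangle\le0$ for all $\mathbf c\in\mathbf C$. The set of cycles is $\mathbf C\cap(\mathbf z+\boldsymbol\Delta)$.

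(ii) ([5, Theorem 5.1.2]) If there is a cycle, then $(P_{F_1}x,\dots,P_{F_N}x)$ is a cycle for every $x\in H$.

We call $\mathbf y$ the *gap vector*. Adding an element of $\boldsymbol\Delta$ to $\mathbf z$, we arrange that $z_N=0$. For $\mathbf c\in\mathbf C$, put

$$\mathbf w(\mathbf c):=\mathbf c-\mathbf z-c_N\mathbf 1,\qquad\gamma(\mathbf c):=\langle\mathbf y,\mathbf z-\mathbf c\rangle=-\langle\mathbf y,\mathbf w(\mathbf c)\rangle\ge0.$$

Since $\mathbf z\in\overline{\mathbf C+\boldsymbol\Delta}$, we have $\inf_{\mathbf c\in\mathbf C}\|\mathbf w(\mathbf c)\|=0$.

Along the orbit, write $\mathbf w^k:=\mathbf w(\mathbf x^k)$ and $\gamma_k:=\gamma(\mathbf x^k)$. Define the *residual* $\rho_k\ge0$ by

$$\boxed{\rho_k^2:=\|\mathbf u^k-\mathbf y\|^2+2\gamma_k.}$$

For $0\le m<n$, let

$$\mathbf E_{m,n}:=\sum_{k=m+1}^n(\mathbf u^k-\mathbf y),\qquad A_{m,n}:=\Big(\frac1{n-m}\sum_{k=m+1}^n\rho_k^2\Big)^{1/2}.$$

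Because $w_i^k=\sum_{j>i}(u_j^k-y_j)$, the Cauchy–Schwarz inequality gives

$$\|\mathbf w^k\|\le N\|\mathbf u^k-\mathbf y\|\le N\rho_k,\qquad\|\mathbf E_{m,n}\|\le(n-m)A_{m,n}.\tag{7}$$

**Proposition 2.4.2.**

(i) $A_{0,n}\to0$ and $\|x_N^n\|=o(\sqrt n)$.

(ii) If $1\le m<n$, then

$$A_{m,n}\le2N\rho_m,\qquad-\langle\mathbf E_{m,n},\mathbf w^m\rangle\ge(n-m)\big(\tfrac12A_{m,n}^2-\gamma_m\big).$$

(iii) If the orbit is a Dykstra orbit and $1\le m<n$, then

$$-\langle\mathbf E_{m,n},\mathbf w^n\rangle\le3N^2(n-m)\rho_m^2,\qquad\gamma_n\le3N^2\rho_m^2+2N^2\rho_m\rho_n.$$

*Proof.* Write $\ell:=n-m$, $A:=A_{m,n}$, and $\mathbf E:=\mathbf E_{m,n}$. By (3) with $\mathbf a=\mathbf z$,

$$2\sum_{k=m+1}^n\langle\mathbf u^k,\mathbf x^k-\mathbf z\rangle=\|x_N^m\|^2-\|x_N^n\|^2-\ell A^2.$$

By (2), for $\mathbf c\in\mathbf C$,

$$\sum_{k=m+1}^n\langle\mathbf u^k,\mathbf c-\mathbf z\rangle=-\ell\gamma(\mathbf c)+\langle\mathbf E,\mathbf w(\mathbf c)\rangle+\langle x_N^m-x_N^n,c_N\rangle.$$

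If $\beta_m(\mathbf c)=0$, then (4) yields

$$\|x_N^n-c_N\|^2+\ell A^2\le\|x_N^m-c_N\|^2+2\ell\gamma(\mathbf c)-2\langle\mathbf E,\mathbf w(\mathbf c)\rangle.\tag{8}$$

By (7), the last term is at most $\frac12\ell A^2+2\ell\|\mathbf w(\mathbf c)\|^2$.

(i): Taking $m=0$, we obtain

$$\limsup_n\Big(\frac{\|x_N^n\|^2}n+\frac12A_{0,n}^2\Big)\le2\gamma(\mathbf c)+2\|\mathbf w(\mathbf c)\|^2.$$

The right side can be made arbitrarily small.

(ii): Take $\mathbf c=\mathbf x^m$ in (8). This gives the second inequality, and also $A^2\le4\gamma_m+4\|\mathbf w^m\|^2\le4N^2\rho_m^2$.

(iii): For a Dykstra orbit, $\mathbf e^n-\mathbf e^m=\ell\mathbf y+\mathbf E$. By (1),

$$0\le\langle\mathbf e^n-\mathbf e^m,\mathbf x^n-\mathbf x^m\rangle=\ell(\gamma_m-\gamma_n)+\langle\mathbf E,\mathbf w^n-\mathbf w^m\rangle-\|x_N^n-x_N^m\|^2.$$

Hence, by (7) and (ii),

$$\ell\gamma_n-\langle\mathbf E,\mathbf w^n\rangle\le\ell\gamma_m-\langle\mathbf E,\mathbf w^m\rangle\le3N^2\ell\rho_m^2.$$

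Both claims follow, since $\gamma_n\ge0$ and $|\langle\mathbf E,\mathbf w^n\rangle|\le2N^2\ell\rho_m\rho_n$. ∎

## 3. Main results

### 3.1. Orbits do not return

**Theorem 3.1.1.** Every damped orbit satisfies

$$\|x_N^m-x^0\|\le(16N+76)\,\|x_N^n-x^0\|\qquad(0\le m\le n).$$

*Proof.* Translate so that $x^0=0$, fix $n\ge1$, and use the notation of Proposition 2.3.1. Put

$$s_k:=x_N^k,\qquad\bar s:=\bar x_N,\qquad R:=\max_{0\le k\le n}\|s_k\|,\qquad\mathbf a^k:=\mathbf x^k-\bar{\mathbf x}.$$

We may assume $R>0$. The vectors $\mathbf{Da}^k$ and $\mathbf u^k-\mathbf D\bar{\mathbf x}$ agree in components $2,\dots,N$. Proposition 2.3.1 therefore gives

$$\Gamma\le R\|s\|,\qquad\sum_{k=1}^n|\mathbf a^k|^2\le V\le\min\{R^2,\,2R\|s\|\}.\tag{9}$$

*Step 1.* Let $g_k:=\langle\mathbf D\bar{\mathbf x},\mathbf a^k\rangle$. We have

$$a_1^k=(s_{k-1}-\bar s)-(\mathbf u^k-\mathbf D\bar{\mathbf x})_1,$$

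so $\|a_1^k\|\le2R+\sqrt V\le3R$. Inequality (6) with $\mathbf c=\mathbf x^k$ now gives $ng_k\le4R\|s\|$. The numbers $g_k$ sum to zero, and so this one-sided bound implies

$$\sum_{k=1}^ng_k^-=\sum_{k=1}^ng_k^+\le4R\|s\|.\tag{10}$$

*Step 2.* For $1\le m\le n$, apply (5) with $\mathbf c=\mathbf x^m$. Since $\beta_m(\mathbf x^m)=0$, Proposition 2.1.1 gives

$$\begin{aligned}\|s-s_m\|^2&\le2\sum_{k=m+1}^n\big(g_k-g_m+\langle\mathbf{Da}^m,\mathbf a^k\rangle-\langle\mathbf{Da}^m,\mathbf a^m\rangle\big)\\&\le2\sum_{k=1}^ng_k^++2ng_m^-+2(N-1)\sum_{k=m+1}^n|\mathbf a^m||\mathbf a^k|+Nn|\mathbf a^m|^2.\end{aligned}$$

Average over $m$, noting that

$$\frac2n\sum_{m<k}|\mathbf a^m||\mathbf a^k|\le\frac1n\Big(\sum_k|\mathbf a^k|\Big)^2\le V.$$

By convexity, (9), and (10),

$$\|s-\bar s\|^2\le16R\|s\|+(2N-1)V\le(4N+14)R\|s\|.\tag{11}$$

*Step 3.* Choose $m$ with $\|s_m\|=R$. Apply (5) between times $0$ and $m$ with $\mathbf c=\bar{\mathbf x}$. By (10),

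$$\|s_m-\bar s\|^2\le\|\bar s\|^2+8R\|s\|.$$

Thus $R^2\le2R\|\bar s\|+8R\|s\|$. Dividing by $R$ and using (11), we obtain

$$R\le10\|s\|+2\sqrt{(4N+14)R\|s\|}\le\frac R2+(8N+38)\|s\|.\qquad∎$$

### 3.2. Comparison of orbits

For $n\ge1$, Banach's fixed point theorem gives a unique point $b_n$ with

$$b_n=Q\big((1-\tfrac1n)b_n+\tfrac1nx^0\big).$$

These points are a version of Browder's approximants [8]. They can be included in the comparison at no extra cost.

**Theorem 3.2.1.** (comparison) Fix $x^0\in H$ and $n\ge1$. Suppose each of $p,p'$ is either $b_n$ or the point $x_N^n$ of some damped orbit starting at $x^0$. Then

$$\|p-x^0\|\le64(N+5)\,\|p'-x^0\|.$$

*Proof.* Assume $x^0=0$, and put $K:=16N+76$ and $s:=p$. We claim that there are $\bar{\mathbf x}\in\mathbf C$ and $\Gamma\in\mathbb R$ that satisfy (6) and

$$2\Gamma\le2\langle s,\bar x_N\rangle-(1+\tfrac1n)\|s\|^2,\qquad\|\bar x_N\|\le K\|s\|.\tag{12}$$

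For a damped orbit, this follows from Proposition 2.3.1 and Theorem 3.1.1. If $p=b_n$, take $\Gamma:=0$ and $\bar x_i:=P_i\cdots P_1((1-\frac1n)b_n)$. Then $\bar x_N=s$, which gives (12), and (6) is the characterization of these $N$ projections.

Choose $\bar{\mathbf x}'$ and $\Gamma'$ in the same way for $s':=p'$, and put $\mathbf a:=\bar{\mathbf x}'-\bar{\mathbf x}$. Add (6) with $\mathbf c=\bar{\mathbf x}'$ to its primed version with $\mathbf c=\bar{\mathbf x}$. By Proposition 2.1.1(i),

$$\frac n2\|\mathbf{Da}\|^2\le\Gamma+\Gamma'+\langle s-s',a_1\rangle.$$

Since $a_1=a_N-(\mathbf{Da})_1$, Young's inequality gives

$$0\le2\Gamma+2\Gamma'+2\langle s-s',\bar x_N'-\bar x_N\rangle+\frac1n\|s-s'\|^2.$$

Inserting (12), we find

$$\|s\|^2+\|s'\|^2\le2\langle s,\bar x_N'\rangle+2\langle s',\bar x_N\rangle-\frac2n\langle s,s'\rangle\le(4K+2)\|s\|\|s'\|.$$

The result follows because $4K+2\le64(N+5)$. ∎

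**Example 3.2.2.** The constants in Theorems 3.1.1 and 3.2.1 must grow linearly with $N$. In $\mathbb R^2$, let $C_i$ be the line spanned by $(\cos(i\pi/N),\sin(i\pi/N))$. Put $x^0:=(1,0)$ and $t:=\cos^N(\pi/N)$. The points $Qx^0=-tx^0$ and $b_2=-tx^0/(2+t)$ are at distance at least $1$ from $x^0$, whereas

$$\|Q^2x^0-x^0\|=1-t^2\le N\sin^2(\pi/N)\le\pi^2/N.$$

### 3.3. Dichotomy

**Theorem 3.3.1.** Let $(x_i^n)$ be a damped orbit. Exactly one of the following holds.

(i) There is no cycle. Then, for each $i$,

$$\|x_i^n\|\to+\infty\qquad\text{and}\qquad\|x_i^n\|=o(\sqrt n).$$

For all large $n$, the ratio $\|x_i^n\|/\|Q^nx^0\|$ lies between two positive constants that depend only on $N$.

(ii) There is a cycle. Then $(\mathbf x^n)$ is bounded, its weak cluster points are cycles, and $\sum_n\rho_n^2\le d^2(x^0,F_N)$. For the Dykstra orbit, $x_i^n\to P_{F_i}x^0$ in norm for each $i$.

In particular, Conjecture 1.1.2 is true.

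*Proof.* (i): Fix $n$ and $i$, and put $T_i:=P_N\cdots P_{i+1}$, with $T_N:=I$. Replace $\theta_{i+1}^n,\dots,\theta_N^n$ by zero. This produces another damped orbit, whose $n$th sweep ends at $T_ix_i^n$. Theorem 3.2.1 and the nonexpansivity of $T_i$ give

$$\frac{\|Q^nx^0-x^0\|}{64(N+5)}\le\|T_ix_i^n-x^0\|\le\|x_i^n-x^0\|+\|T_ix^0-x^0\|.$$

Together with Fact 1.1.1, this proves divergence and the lower bound for the ratio.

For the upper bound, let $\bar{\mathbf x}$ be the average of $\mathbf x^1,\dots,\mathbf x^n$, and write

$$x_i^n-x_N^n=\sum_{j>i}(\mathbf u^n-\mathbf D\bar{\mathbf x})_j+\frac1n\sum_{k=1}^n\sum_{j>i}u_j^k.$$

By Proposition 2.3.1(ii) and Theorem 3.1.1, the first term has norm at most $\sqrt N(16N+76)\|x_N^n-x^0\|$. The second term is bounded by Proposition 2.4.2(i). The remaining assertions now follow from Theorem 3.2.1 and Proposition 2.4.2(i).

(ii): By Fact 2.4.1, $\mathbf f:=(P_{F_i}x^0)_i$ is a cycle and $\mathbf f=\mathbf z+f_N\mathbf 1$. Put

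$$\Phi_n:=\|x_N^n-f_N\|^2+2\beta_n(\mathbf f).$$

Inequality (5) reads $\Phi_n+\rho_n^2\le\Phi_{n-1}$. Hence $\sum_n\rho_n^2\le\Phi_0=d^2(x^0,F_N)$, the sequence $(x_N^n)$ is bounded, and $\mathbf w^n\to0$. Thus $(\mathbf x^n)$ is bounded. Its weak cluster points lie in $\mathbf C\cap(\mathbf z+\boldsymbol\Delta)$, so they are cycles.

For the Dykstra orbit we finish as in [7]. Here $\mathbf e^n=n\mathbf y+\mathbf E_{0,n}$ and $\sum_ie_i^n=x^0-x_N^n$. Therefore

$$\beta_n(\mathbf f)=-n\gamma_n+\langle\mathbf E_{0,n},\mathbf w^n\rangle+\langle x^0-x_N^n,x_N^n-f_N\rangle.$$

Using $\gamma_n\ge0$ and (7), we get

$$\tfrac12\Phi_n\le N\sqrt{n\Phi_0}\,\rho_n+\langle x^0-f_N,x_N^n-f_N\rangle.$$

The first term has lower limit zero because $\sum_n\rho_n^2<\infty$. The second has nonpositive upper limit because $f_N=P_{F_N}x^0$ and all weak cluster points of $(x_N^n)$ lie in $F_N$. The decreasing sequence $(\Phi_n)$ thus tends to zero. Since $\mathbf w^n\to0$, we conclude that $\mathbf x^n\to\mathbf f$. ∎

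### 3.4. The differences in Euclidean space

We now ask whether the second assertion of Fact 1.1.3 extends to $N$ sets. Proposition 2.4.2(i) gives convergence in mean square in every Hilbert space. In Euclidean space, a small residual can never be followed by a much larger one.

**Theorem 3.4.1.** Suppose $\dim H=d<\infty$. There is a constant $K_{N,d}$, depending only on $N$ and $d$, such that every Dykstra orbit satisfies

$$\rho_n\le K_{N,d}\,\rho_m\qquad(1\le m\le n).$$

Consequently $\mathbf u^n\to\mathbf y$, whether or not there is a cycle.

*Proof.* Let $m<n$. If $\rho_m=0$, then $\rho_n=0$ by Proposition 2.4.2(ii). Otherwise put

$$\Theta:=40N^2,\qquad\lambda_j:=2N\rho_m\Theta^j,$$

and suppose $\lambda_J<\rho_n$ for some $J\ge1$. We show that $J$ is bounded in terms of $N$ and $d$.

*Step 1: one time for each level.* For $m\le k<n$, let $a_k:=A_{k,n}$. Then $a_m\le2N\rho_m$ and $a_{n-1}=\rho_n$. For $1\le j\le J$, let $k_j$ be the first $k$ with $a_k>\lambda_j$. Then $m<k_j<n$. The identity

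$$(n-k+1)a_{k-1}^2=\rho_k^2+(n-k)a_k^2$$

gives

$$\rho_{k_j}\le\lambda_j<a_{k_j}\le\sqrt2\,\lambda_j.$$

In particular, $k_1<\dots<k_J$. Put $\ell_j:=n-k_j$. Since $(n-k)a_k^2$ is nonincreasing in $k$,

$$\ell_l\lambda_l^2\le2\ell_j\lambda_j^2\qquad(j<l).\tag{13}$$

Moreover, Proposition 2.4.2(iii) gives

$$\gamma_{k_j}\le\Big(\frac3{4\Theta^2}+\frac N\Theta\Big)\lambda_j^2\le\frac{\lambda_j^2}4.$$

*Step 2: separated directions.* Define

$$\mathbf p_j:=\frac{\mathbf w^{k_j}}{\lambda_j},\qquad\mathbf q_j:=-\frac{\mathbf E_{k_j,n}}{\ell_j\lambda_j}.$$

By (7), $\|\mathbf p_j\|\le N$ and $\|\mathbf q_j\|\le\sqrt2$. By Proposition 2.4.2(ii),

$$\langle\mathbf q_j,\mathbf p_j\rangle\ge\tfrac12-\tfrac14=\tfrac14.$$

For $l>j$, split $\mathbf E_{k_j,n}=\mathbf E_{k_j,k_l}+\mathbf E_{k_l,n}$. Estimate the first part by Proposition 2.4.2(iii), and the second by (7) and (13):

$$-\langle\mathbf E_{k_j,n},\mathbf w^{k_l}\rangle\le3N^2\ell_j\lambda_j^2+\sqrt2N\ell_l\lambda_l^2\le5N^2\ell_j\lambda_j^2.$$

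Hence $\langle\mathbf q_j,\mathbf p_l\rangle\le5N^2/\Theta=\frac18$. It follows that $\|\mathbf p_j-\mathbf p_l\|\ge1/(8\sqrt2)>1/12$.

*Step 3: volume.* The balls of radius $1/24$ about the points $\mathbf p_j$ are disjoint and lie in a ball of radius $N+1/24$ in $\mathbb R^{Nd}$. Thus $J\le J_*:=(24N+1)^{Nd}$, and we may take $K_{N,d}:=2N\Theta^{J_*+1}$.

Finally, $\liminf_n\rho_n=0$ by Proposition 2.4.2(i). Therefore $\rho_n\to0$. ∎

**Remark 3.4.2.** The use of finite dimension resembles that in length estimates for descent curves of quasiconvex functions; compare Manselli and Pucci [14].

### 3.5. The differences in infinite dimensions

**Theorem 3.5.1.** Suppose $H$ is infinite-dimensional and $N\ge3$. There are nonempty closed convex sets $C_1,\dots,C_N$, all but one of them linear subspaces, and a Dykstra orbit with

$$\sup_n\|x_1^{n+1}-x_N^n\|=+\infty.$$

Dykstra's algorithm can stall at a vertex for an arbitrarily long time, as Bauschke, Burachik, Herman, and Kaya observed [6]. We arrange a succession of stalls in one component, each much shorter than the previous one and at a slightly longer vector.

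We regard complex Euclidean spaces as real ones by taking the real part of the inner product. Put

$$\tau:=\frac{1-\mathrm i}4,\qquad M:=1-\tau=\frac{3+\mathrm i}4.$$

**Proposition 3.5.2.** There is $\kappa>0$ with the following property. For each $\nu\ge1$, there are $q_0,\dots,q_\nu\in\mathbb C^{\nu+1}$ with $\|q_j\|^2=(581/576)^j$ such that, for $0\le j<l\le\nu$:

(i) $\langle-Mq_j,q_l-q_j\rangle\ge\kappa$ and $\langle-Mq_0,q_l-q_0\rangle<2$.

(ii) $\langle\tau q_j-q_{j+1},q_{j+1}-q_j\rangle\ge\kappa$ and $\langle-Mq_{j+1},q_{j+1}-q_j\rangle\ge\kappa$.

*Proof.* Let $\xi_0,\dots,\xi_\nu$ be the standard basis, and set

$$\alpha:=\frac{23-6\mathrm i}{24},\qquad q_0:=\xi_0,\qquad q_{j+1}:=\alpha q_j+\tfrac16\|q_j\|\xi_{j+1}.$$

Since $|\alpha|^2=565/576$, the norms are as stated. For $r:=l-j\ge1$, we have $\langle-Mq_j,q_l-q_j\rangle=\psi(r)\|q_j\|^2$, where

$$\psi(r):=\operatorname{Re}\big(M(1-\bar\alpha^r)\big)=|M|\big(\cos\vartheta-|\alpha|^r\cos(\vartheta+r\omega)\big).$$

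Here $\vartheta:=\arctan\frac13$ and $\omega:=\arctan\frac6{23}$ both lie in $(0,\frac13)$.

If $r\le8$, then $\vartheta<\vartheta+r\omega<\pi$, so $\psi(r)>0$. If $r\ge9$, then Bernoulli's inequality gives

$$|\alpha|^{2r}\le(1+99/565)^{-1}<9/10=\cos^2\vartheta,$$

so again $\psi(r)>0$. Since $\psi(r)\to\frac34$, we have $\inf_r\psi(r)>0$. Also $\psi(r)\le2|M|<2$.

Now let $v:=q_{j+1}-q_j$. Direct calculation gives

$$\langle-Mq_j,v\rangle=\tfrac{54}{576}\|q_j\|^2,\qquad\|v\|^2=\tfrac{53}{576}\|q_j\|^2.$$

The two quantities in (ii) equal $\langle-Mq_j,v\rangle-\|v\|^2$ and $\langle-Mq_j,v\rangle-\frac34\|v\|^2$. Thus $\kappa:=\min\{\inf_r\psi(r),1/576\}$ works. ∎

**Proposition 3.5.3.** For each $G>0$, there are a Euclidean space, subspaces $C_1,C_2$, a convex polyhedron $C_3$, and a point $x^0$ such that $\|x^0\|\le1$, $d(0,C_3)\le2$, and the Dykstra orbit satisfies $\|x_1^{n+1}-x_3^n\|\ge G$ for some $n$.

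*Proof. Step 1: parameters.* Choose an integer $\sigma\ge1$ and then $\varepsilon\in(0,1]$ so that

$$4\sigma(2e^{-\sigma}+4\sigma\varepsilon^2)\le\kappa/2.$$

Choose $\nu\ge1$ so large that the vectors $p_j:=\varepsilon q_j$ satisfy $\|p_\nu\|\ge\sqrt2\,G$. Put $\delta:=\kappa\varepsilon^2/2$ and $B:=4\|p_\nu\|^2+\delta$. Set $L_\nu:=1$, and choose positive integers $L_{\nu-1},\dots,L_1$ with

$$\delta(L_j-1)\ge B(L_{j+1}+\dots+L_\nu).\tag{14}$$

The last parameter is a large integer $\Lambda$. Put $n_0:=\sigma\Lambda^2$ and $n_j:=n_{j-1}+L_j$. Let $k(n):=0$ for $0\le n\le n_0$, and $k(n):=j$ for $n_{j-1}<n\le n_j$.

Starting from $\mu_0=0$, $\eta_0=0$, and $\phi_0=0$, define for $1\le n\le n_\nu$ and $0\le j<\nu$

$$\mu_n:=\frac{\mu_{n-1}+1+\phi_{k(n)}}{1+\Lambda^{-2}},\qquad\eta_n:=\eta_{n-1}+\tau p_{k(n-1)}-p_{k(n)},$$

$$\phi_{j+1}:=\phi_j+\frac{\langle\eta_{n_j},p_{j+1}-p_j\rangle}{\mu_{n_j}}.$$

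This is a recursion, because $\mu_{n_j}$ involves only $\phi_0,\dots,\phi_j$. Write

$$g_n:=\mu_n-\mu_{n-1}=1+\phi_{k(n)}-\mu_n/\Lambda^2.$$

For $n\le n_0$, we have

$$\mu_n=\Lambda^2\big(1-(1+\Lambda^{-2})^{-n}\big),\qquad\eta_n=-nMp_0.\tag{15}$$

The number of steps after $n_0$ does not depend on $\Lambda$. Induction over these steps shows that the denominators $\mu_{n_j}$ are positive for large $\Lambda$ and that, as $\Lambda\to\infty$ with $n-n_0\ge0$ fixed,

$$\frac{\mu_n}{\Lambda^2}\to1-e^{-\sigma},\qquad\frac{\eta_n}{\Lambda^2}\to-\sigma Mp_0,\qquad\phi_l\to\frac{\sigma\langle-Mp_0,p_l-p_0\rangle}{1-e^{-\sigma}}.$$

For $l\ge1$, the last limit lies in $(0,4\sigma\varepsilon^2)$ by Proposition 3.5.2(i). We can therefore fix $\Lambda$ so that $0\le\phi_l\le4\sigma\varepsilon^2$ for all $l$, and $|g_n|\le2e^{-\sigma}+4\sigma\varepsilon^2$ for $n_0<n\le n_\nu$. Then

$$|g_n(\phi_l-\phi_j)|\le\delta\qquad(n_0<n\le n_\nu,\ 0\le j,l\le\nu).\tag{16}$$

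*Step 2: the maximizing index.* Put $S_l(n):=\langle\eta_n,p_l\rangle-\mu_n\phi_l$. We claim that

$$S_l(n)\le S_{k(n)}(n)\qquad(0\le l\le\nu,\ 0\le n\le n_\nu).\tag{17}$$

By construction, $S_{j+1}(n_j)=S_j(n_j)$. The increment of $S_l-S_j$ at a time $n>n_0$ is

$$\langle\tau p_{k(n-1)}-p_{k(n)},p_l-p_j\rangle-g_n(\phi_l-\phi_j),$$

and its absolute value is at most $B$.

Consider first $S_{j+1}-S_j$, which vanishes at $n_j$. By Proposition 3.5.2(ii) and (16), its next $L_{j+1}$ increments are at least $\delta$. By (14), it stays nonnegative up to time $n_\nu$. Summing over $l\le j<k(n)$ proves (17) for $l<k(n)$.

Now let $l>j\ge1$. The increment of $S_l-S_j$ at time $n_{j-1}+1$ is at least $-B$. The next $L_j-1$ increments are at least $\delta$, by Proposition 3.5.2(i) and (16). Since $\delta(L_j-1)\ge B$,

$$(S_l-S_j)(n)\le(S_l-S_j)(n_j)\qquad(n_{j-1}\le n\le n_j).\tag{18}$$

For $0\le j<l$, we have $(S_l-S_j)(n_j)=(S_l-S_{j+1})(n_j)$. This is zero if $l=j+1$. Otherwise it is at most $(S_l-S_{j+1})(n_{j+1})$, by (18). Downward induction on $j$ gives $(S_l-S_j)(n_j)\le0$. With (18), this proves (17) for $l>k(n)\ge1$.

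Finally, (15) and $\phi_l\ge0$ show that $S_l-S_0$ is convex in $n$ on $[0,n_0]$. It is nonpositive at both endpoints, and hence throughout. This proves (17).

*Step 3: the sets.* Let $X:=\mathbb C^{\nu+1}$. In $\mathbb R\times\mathbb R\times X\times X$, define

$$C_1:=\{(h,0,p,p):h\in\mathbb R,\ p\in X\},\qquad C_2:=\{(h,0,p,\mathrm ip):h\in\mathbb R,\ p\in X\},$$

$$C_3:=\operatorname{conv}\{v_0,\dots,v_\nu\}+\mathbb R(\Lambda,-1,0,0),\qquad v_l:=(0,1+\phi_l,p_l,0).$$

Take $x^0:=(0,0,p_0,0)$. Then $\|x^0\|\le1$ and $\|v_0\|\le2$.

The correction belonging to a subspace is orthogonal to that subspace, so it does not affect the iterates. Thus $x_1^n=P_1x_3^{n-1}$ and $x_2^n=P_2x_1^n$. Moreover,

$$P_2P_1(h,g,p,0)=(h,0,\tau p,\mathrm i\tau p).$$

We show by induction that, for $1\le n\le n_\nu$ and suitable $\zeta_n\in X$,

$$x_3^n=(\mu_n/\Lambda,\ g_n,\ p_{k(n)},\ 0),\qquad e_3^n=(-\mu_n/\Lambda,\ -\mu_n,\ \eta_n,\ \zeta_n).$$

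With $\zeta_0:=0$ and $\zeta_n:=\zeta_{n-1}+\mathrm i\tau p_{k(n-1)}$, the proposed vectors add up to $x_2^n+e_3^{n-1}$. The first equals $v_{k(n)}+\mu_n\Lambda^{-2}(\Lambda,-1,0,0)$, so it lies in $C_3$. The second is orthogonal to $(\Lambda,-1,0,0)$, and its inner product with $v_l-v_{k(n)}$ is $S_l(n)-S_{k(n)}(n)\le0$. It is therefore normal to $C_3$ at the first. This completes the induction.

At $n=n_\nu$, we obtain

$$\|x_1^{n+1}-x_3^n\|=d(x_3^n,C_1)\ge\|p_\nu\|/\sqrt2\ge G.\qquad∎$$

*Proof of Theorem 3.5.1.* For each $j\ge1$, take the example of Proposition 3.5.3 with $G=4^j$, and scale it by $2^{-j}$. In the Hilbert direct sum of these spaces, let $C_i$ consist of the elements whose $j$th component belongs to the $i$th set of the $j$th example, for every $j$.

The bounds in Proposition 3.5.3 show that $C_3$ is nonempty and that the starting points form an element $x^0$ of the direct sum. The three sets are closed and convex, and $C_1,C_2$ are subspaces. Projections, and hence Dykstra's algorithm, act componentwise. For each $j$, some difference $x_1^{n+1}-x_3^n$ therefore has norm at least $2^j$.

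Embed this separable space isometrically in $H$. If $N>3$, put $C_4=\dots=C_N:=H$, so that $x_N^n=x_3^n$. ∎

**Corollary 3.5.4.** For a Hilbert space $H$ and an integer $N\ge3$, the following are equivalent.

(i) $H$ is finite-dimensional.

(ii) The differences of every Dykstra orbit for $N$ nonempty closed convex subsets of $H$ converge.

(iii) The differences of every such orbit are bounded.

**Open Problem 3.5.5.** Example 3.2.2 compares two different times, or an orbit with $b_n$. If one compares only two damped orbits at the same time, can the constant in Theorem 3.2.1 be chosen independently of $N$?
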